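# THE PRICE OF MONOTONE PARTITIONS: SHARP DEPTH EXPONENTS FOR BLOCK-PARALLEL MASKED DIFFUSION ON WEAKLY COUPLED ISING LATTICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A masked diffusion sampler can use a predicted partition of the masked coordinates, working sequentially inside each block and in parallel across blocks. The existing guarantee for this sampler requires that blocks never merge, and on the square-lattice Ising model with square blocks it certifies no depth below the number of sites $d$. We determine the best depth exponent that partitions can achieve. Consider the zero-field Ising model on a box in dimension $D\ge2$, with a sufficiently small fixed coupling, exact scores, and constant KL accuracy. The optimal expected query depth is $d^{D/(2D+1)+o(1)}$ among deterministic monotone oracles. It is $\widetilde\Theta(d^{D/(2D+2)})$ among all rules for choosing partitions and step sizes, including adaptive and randomized ones. On the square lattice, the exponents are $2/5$ and $1/3$. Both upper bounds extend to all subcritical couplings, arbitrary external fields, and learned scores. On bounded-degree expanders, again at zero field and weak coupling with exact scores, no partition improves on order $\sqrt d$. The lower bounds concern samplers whose reveal times come from independent clocks, not arbitrary parallel algorithms.

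## 1 INTRODUCTION

Masked diffusion models save sequential computation by revealing several tokens at once, at the cost of ignoring the dependence among them. Most analyses bound this cost by a divergence between whole sampling trajectories (Lavenant & Zanella, 2025; Chen et al., 2026; Dmitriev et al., 2026). Anonymous (2026) reduces it with a partition oracle. Tokens in one block are revealed successively, so only dependence across blocks is lost. This gives logarithmic depth for an Ising model on disjoint edges.

The guarantee is much weaker on the square lattice. With $\ell\times\ell$ blocks, the certified depth is $\widetilde O(\ell^4+\ell d/\varepsilon)$, which is $\widetilde O(d^{5/4}/\varepsilon)$ in Example 1 of that paper. The analysis also requires *monotone refinement*, meaning that blocks may split but never merge. Oracles that can merge blocks are left there as an open direction.

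Existing lower bounds do not say how far this can be improved. Wen et al. (2026a;b) treat deterministic unmasking rules, for which the trajectory divergence equals the output divergence. A partition sampler reveals random sets, and averaging over them can make the output far more accurate than the trajectory (Li et al., 2026a; Wu, 2026). Li et al. (2026b) compute this effect for Ising models to leading order as the coupling vanishes. The $\Omega(\sqrt d)$ bound of Anonymous (2026, Appendix D) does concern the output law, but only for singleton blocks on disjoint edges. We therefore ask:

*What is the least depth that any partition oracle can achieve, and what does monotone refinement cost?*

We answer both questions on lattices. Our contributions are the following.

1. **Sublinear depth from fixed and shifted tilings.** Suppose that conditional dependence decays exponentially on a $D$-dimensional box, as it does for every subcritical Ising ferromagnet with arbitrary fields. A fixed tiling achieves KL error $O(\varepsilon_{\rm score}+\varepsilon)$ at expected depth $\widetilde O((d/\varepsilon)^{D/(2D+1)})$. Shifting the tiling at every step gives $\widetilde O((d/\varepsilon)^{D/(2D+2)})$ (Theorem 1).
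2. **A lower bound for all partitions.** For $D\ge2$, zero field, small fixed coupling and exact scores, the second exponent is optimal. This holds even if partitions and step sizes are randomized and depend on the whole history (Theorem 2). On bounded-degree expanders, the optimal depth is $\Theta(\sqrt d)$ (Corollary 2).
3. **The exact cost of monotone refinement.** On the same lattice models, the first exponent is optimal among deterministic monotone oracles, including those that read the revealed values (Theorem 3). Merging thus saves a polynomial factor, although revealing a spin never creates a new interaction.

Moving block boundaries between synchronizations is established practice in parallel lattice simulation (Kelling et al., 2017), and Arampatzis et al. (2012) analyze the splitting error of such block schemes. Our contribution concerns the divergence of the full output law and the matching lower bounds.

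## 2 Masked Diffusion Models and Partition Samplers

### 2.1 Partition samplers

**Notation.** Let $|V|=d$, and let $\mu$ be a law with full support on $\mathcal V^V$, where $|\mathcal V|=S$. A state $x$ assigns tokens to some sites and masks the remaining set $M(x)$. Write $x\preceq y$ if $y$ extends $x$, and $x\odot_v a$ for $x$ with site $v$ set to $a$. The conditional law of site $v$ is $\mu_v(\cdot\mid x)$. Let $q_\tau$ be the law of a sample from $\mu$ whose sites are kept independently with probability $e^{-\tau}$. Put $\mathfrak d(u,v)=v-u+u\log(u/v)$. Let $\operatorname{osc}_v g$ be the largest change in a function $g$ caused by changing site $v$ alone.

The Ising model on a graph $G=(V,E)$ is
$$\mu(\sigma)\propto\exp\Big(\sum_{uv\in E}J_{uv}\sigma_u\sigma_v+\sum_v h_v\sigma_v\Big),\qquad\sigma\in\{-1,+1\}^V.$$
We write $\mu_{G,\beta}$ when $J\equiv\beta$ and the fields vanish. The *box* is the nearest-neighbor graph on $[L]^D$, with $d=L^D$ and fixed $D\ge2$. A partition of a subset of $V$ *cuts* an edge if its endpoints lie in two different blocks.

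**Definition 2.1 (Partition sampler).** Each site has an independent uniform label $\omega_v\in(0,1)$, hidden until the site is revealed. The sampler uses thresholds $0=a_{-1}\le a_0\le\dots\le a_N=1$. It first gives independent uniform tokens to the sites with $\omega_v\le a_0$, producing $x_0$. Stage $k=0,\dots,N-1$ has three steps.

1. Choose $a_{k+1}$ and a partition $\mathcal P_k$ of $M_k=M(x_k)$, using the history and private randomness.
2. Set $A_k=\{v:a_k<\omega_v\le a_{k+1}\}$.
3. Independently for each $B\in\mathcal P_k$, reveal $A_k\cap B$ in label order. Each token is drawn from the predictor, given $x_k$ and the tokens just revealed in $B$. Combine the blocks to obtain $x_{k+1}$.

The output $x_N$ has law $p_{\rm alg}$. The sampler has *exact scores* if the predictor is $\mu_v(\cdot\mid x)$.

When the scores have the correct total reveal rate, Algorithm 1 of Anonymous (2026) on the grid $0=t_0<\dots<t_N=T$ is the case $a_k=e^{t_k-T}$.

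**Depth.** Put
$$Q=\sum_{k=0}^{N-1}\max_{B\in\mathcal P_k}|A_k\cap B|.$$
The parallel score-query depth lies between $Q$ and $N+Q$. We prove lower bounds on $\mathbb EQ$ and upper bounds on $N+\mathbb EQ$.

**Definition 2.2 (Monotone sampler).** A partition sampler is *monotone* if its thresholds are deterministic and $\mathcal P_k=\mathcal P(k,x_k)$ for a deterministic map with the following property. Whenever $k\le k'$ and $x\preceq y$, every block of $\mathcal P(k',y)$ lies in a block of $\mathcal P(k,x)$.

This is the refinement condition in Assumption 2.2 of Anonymous (2026). We impose no bound on block sizes.

### 2.2 Assumptions: score estimation and decay of dependence

The two assumptions below are used only for upper bounds. The first is the score assumption of Dmitriev et al. (2026) and Anonymous (2026).

**Assumption 2.3 (Score entropy error).** Let $\tau_k=T-t_k$. The estimates $\widehat s_{\tau_k}$ are finite and nonnegative, have positive total at each masked site, and satisfy
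$$\sum_{k=0}^{N-1}(t_{k+1}-t_k)\mathcal L_k\le\varepsilon_{\rm score},\qquad \mathcal L_k=\mathbb E_{Z\sim q_{\tau_k}}\sum_{v\in M(Z)}\sum_{a\in\mathcal V}\mathfrak d\Big(\frac{\mu_v(a\mid Z)}{e^{\tau_k}-1},\ \widehat s_{\tau_k}(Z\odot_v a,Z)\Big).$$

For distinct $u,v$ and $R\subseteq V\setminus\{u,v\}$, define the pointwise conditional information
$$\iota_{uv|R}(\sigma)=\log\frac{\mu(\sigma_u,\sigma_v\mid\sigma_R)}{\mu(\sigma_u\mid\sigma_R)\,\mu(\sigma_v\mid\sigma_R)}.$$

**Assumption 2.4 (Decay of dependence).** We have $V=[L]^D$ and $|\iota_{uv|R}(\sigma)|\le C_0e^{-c_0\|u-v\|_1}$ for all $u,v,R,\sigma$, where $C_0,c_0>0$ are constants.

Lemma 1 verifies this for nearest-neighbor Ising models with $0\le J_{uv}\le\beta<\beta_c(D)$ and arbitrary finite fields.

## 3 Sampling with Fixed and Shifted Tilings

### 3.1 Algorithm

For integers $\ell\ge1$ and $j\ge0$, let $\mathcal T_j$ be the partition of the box induced by the cubes $\ell z+(j,\dots,j)+[\ell]^D$, $z\in\mathbb Z^D$.

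> **Algorithm 1** Tiled partition sampling
>
> **Input:** Accuracy $\varepsilon$, side length $\ell$, scores $\widehat s$, and a mode (fixed or shifted).
>
> 1. Set $h=\ell^{-D}$, $N=\lceil h^{-1}\log(d/\varepsilon)\rceil$, $T=Nh$, $t_k=kh$ and $a_k=e^{t_k-T}$.
> 2. At stage $k$, obtain the predictor by normalizing $\widehat s_{\tau_k}$ at each site and mixing in the uniform law with weight $\alpha=\varepsilon/d$.
> 3. Run Definition 2.1. Take $\mathcal P_k$ to be the restriction to $M_k$ of $\mathcal T_0$ in fixed mode, and of $\mathcal T_k$ in shifted mode.

The fixed mode is monotone. The shifted mode both splits and merges blocks.

### 3.2 Theoretical guarantee of Algorithm 1

**Theorem 1 (Accuracy and depth).** *Suppose Assumption 2.4 holds, and let $0<\varepsilon\le1/2$. Put $n=2D+1$ in fixed mode and $n=2D+2$ in shifted mode. Take*
$$\ell=\Big\lceil\big(C_1(d/\varepsilon)\log(d/\varepsilon)\big)^{1/n}\Big\rceil$$
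*with a sufficiently large constant $C_1$. If Assumption 2.3 holds on the resulting grid, then*
$$\mathrm{KL}(\mu\|p_{\rm alg})\lesssim\varepsilon_{\rm score}+\varepsilon,\qquad N+\mathbb EQ=\widetilde O\big((d/\varepsilon)^{D/n}\big).$$
*All constants depend only on $D,S,C_0,c_0$.*

Say that two sites *collide* if they are revealed in the same stage and in different blocks. Trajectory bounds charge the sum of the collision probabilities of nearby pairs. Proposition 1 in Appendix B bounds the output divergence by a sum of squares instead.

With a fixed tiling, about $d/\ell$ edges each collide with probability about $h$. With a shifted tiling, about $d$ edges each collide with probability about $h/\ell$. The two sums agree, but the sums of squares are $dh^2/\ell$ and $dh^2/\ell^2$. Setting $h=\ell^{-D}$ gives the two exponents.

**Example 1 (Square lattice).** For every $\beta<\beta_c(2)$, the two modes have depth $\widetilde O((d/\varepsilon)^{2/5})$ and $\widetilde O((d/\varepsilon)^{1/3})$. This includes the range $\tanh\beta<1/3$ of Anonymous (2026, Example 1).

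## 4 Limits of Partition Oracles

In this section the target is $\mu=\mu_{G,\beta}$, where $G$ has maximum degree at most $\Delta$, and scores are exact. We fix $0<\beta\le\beta_0(\Delta)$, with $\beta_0(\Delta)$ from Lemma 5. For the box, $\Delta=2D$. Limits are taken as $d\to\infty$.

### 4.1 Arbitrary partitions

**Theorem 2 (Lower bound for all partition samplers).** *There is $C=C(D)$ such that, on the box, every sequence of partition samplers with*
$$\mathbb EQ\le d^{D/(2D+2)}/\log^C d$$
*satisfies $\mathrm{TV}(\mu,p_{\rm alg})\to1$.*

An adaptive oracle might try to make errors from different stages cancel. Appendix C rules this out by tracking the posterior mean of $\sum_{uv\in E}\sigma_u\sigma_v$. At every state and for every partition, its expected decrease is proportional to the number of cut edges times the squared step size. Small depth forces small blocks and long steps, and small blocks must cut many edges.

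### 4.2 Monotone oracles

**Theorem 3 (Lower bound for monotone samplers).** *Fix $\eta>0$. On the box, every sequence of monotone samplers with*
$$\mathbb EQ\le d^{D/(2D+1)-\eta}$$
*satisfies $\mathrm{TV}(\mu,p_{\rm alg})\to1$.*

For a fixed tiling, a test can detect the error by examining only the tile boundaries. An oracle that reads the state could instead use the first revealed spins to place its boundaries unpredictably. Appendix D shows that monotonicity prevents this. There is a deterministic edge set of which the sampler, in most runs, cuts a sufficiently large fraction throughout a time interval of constant length.

**Corollary 1 (Sharp exponents).** *Fix $\varepsilon\in(0,1/2]$. On the box, the least expected query depth needed for $\mathrm{KL}(\mu\|p_{\rm alg})\le\varepsilon$ is $d^{D/(2D+1)+o(1)}$ among monotone samplers and $\widetilde\Theta(d^{D/(2D+2)})$ among all partition samplers.*

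**Corollary 2 (Expanders).** *Fix $\vartheta>0$ and $\varepsilon\in(0,1/2]$. Suppose every $B\subseteq V$ with $|B|\le d/2$ has at least $\vartheta|B|$ boundary edges. Then the least expected query depth of a partition sampler with $\mathrm{KL}(\mu\|p_{\rm alg})\le\varepsilon$ is $\Theta(\sqrt d)$, and singleton blocks attain this order.*

**Remark 1 (Limitations).** The constant $\beta_0$ is small, so the lower bounds do not cover the whole subcritical range. Theorem 3 uses the determinism of the oracle, and for randomized oracles we prove only Theorem 2. The lower bounds also require each partition to be chosen before the revealed set is drawn. They do not apply to schedules that select the sites to reveal, which can have logarithmic depth on mixing sequences (Sheriff, 2026), or to samplers that verify and reject proposals (Anari et al., 2025).

## 5 Conclusion and Future Work

We found the optimal depth exponents of partition samplers on weakly coupled zero-field Ising lattices, with and without monotone refinement. In both classes, a tiling that ignores the revealed values attains the optimal exponent.

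It remains open whether the lower bounds hold up to the critical temperature, since our control of the sign of the drift uses weak coupling. It would also be useful to obtain the squared-collision bound from average-case assumptions that can be checked on trained models.

## AI USE STATEMENT

This paper and its proofs were produced by an AI system. They have not been refereed or formally verified.

## A TECHNICAL LEMMAS

We use the following published results.

**Fact 1 (Ising correlations).**

(a) In a finite Ising ferromagnet with arbitrary finite fields,
$$0\le\mathbb E[\sigma_v\mid\sigma_u=+1]-\mathbb E[\sigma_v\mid\sigma_u=-1]\le2\langle\sigma_u\sigma_v\rangle_0,$$
where the last expectation is at zero field (FKG; Ding et al., 2023, Theorem 1.1).

(b) On subgraphs of $\mathbb Z^D$ with couplings in $[0,\beta]$ and $\beta<\beta_c(D)$, we have $\langle\sigma_u\sigma_v\rangle_0\le e^{-c\|u-v\|_1}$ for some $c=c(\beta,D)>0$ (Griffiths monotonicity; Aizenman et al., 1987; Duminil-Copin & Tassion, 2016).

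**Fact 2 (Dobrushin comparison; Georgii, 2011, Theorem 8.20).** Consider an Ising model with coupling $\beta$, arbitrary finite fields, and maximum degree $\Delta<1/\beta$. Let $\mathsf A_M$ be the adjacency matrix of $G[M]$, and put $W_M=\sum_{n\ge0}(\beta\mathsf A_M)^n$. For every state $y$ with $u\in M(y)\subseteq M$ and every function $g$,
$$\big|\mathbb E[g\mid y\odot_u(+1)]-\mathbb E[g\mid y\odot_u(-1)]\big|\le\sum_{v\in M}W_M(u,v)\operatorname{osc}_v g.$$

Two sites of $\mathbb Z^D$ are *$*$-adjacent* if their $\ell_\infty$ distance is one. Connectivity without a star refers to nearest neighbors.

**Fact 3 (Lattice geometry).**

(a) Let $C\subset\mathbb Z^D$ be finite and $*$-connected. The set $\partial C$ of sites that are $*$-adjacent to $C$ and lie in the infinite component of $\mathbb Z^D\setminus C$ is connected (Kesten, 1986, Lemma 2.23).

(b) A set $B\subseteq[n]^D$ with $|B|\le n^D/2$ has at least $|B|^{1-1/D}$ boundary edges inside $[n]^D$ (Bollobás & Leader, 1991).

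**Lemma 1 (Subcritical ferromagnets).** *An Ising model on the box with $0\le J_{uv}\le\beta<\beta_c(D)$ and arbitrary finite fields satisfies Assumption 2.4, with constants depending only on $\beta$ and $D$.*

*Proof.* Given $\sigma_R$, the remaining spins form a ferromagnet on $G[V\setminus R]$. The law of $(\sigma_u,\sigma_v)$ is proportional to $\exp(J^*\sigma_u\sigma_v+g_u\sigma_u+g_v\sigma_v)$ for some $J^*,g_u,g_v$. Flipping $\sigma_u$ changes the log-odds of $\sigma_v$ by $4|J^*|$, so $|\iota_{uv|R}|\le4|J^*|$.

Changing the field at $v$ leaves $J^*$ unchanged, so we may bound $J^*$ assuming $g_v=0$. The difference in Fact 1(a) is then $2\tanh J^*$. Hence $0\le J^*\le\operatorname{artanh}(e^{-c\|u-v\|_1})$. ∎

For a general law $\mu$, we use the following condition. There is a symmetric nonnegative matrix $\gamma$ such that
$$|\iota_{uv|R}|\le\gamma_{uv}^2\ \text{ for all }u\ne v\text{ and }R,\qquad\gamma_{vv}=1,\qquad\max_v\sum_u\gamma_{uv}\le\Lambda.\tag{1}$$
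Assumption 2.4 implies (1) with exponentially decaying $\gamma$ and constant $\Lambda$. Every marginal of $\mu$ inherits (1).

The next lemma combines the coupling method of Chazottes et al. (2007) with a count of increasing paths in a random order, as in Nguyen & Onak (2008).

**Lemma 2 (Concentration).** *Under (1), if $\operatorname{osc}_v g\le b_v$ for all $v$, then for every real $\lambda$,*
$$\log\mathbb E_\mu e^{\lambda(g-\mathbb E_\mu g)}\le\lambda^2e^{4\Lambda^2}\|b\|_2^2/8.$$

*Proof.* Put $\Gamma_{uv}=2\gamma_{uv}^2\mathbf 1\{u\ne v\}$. Changing a visible token at $u$ changes each conditional log-probability at $v$ by at most $\Gamma_{uv}$. It therefore changes the conditional law at $v$ by at most $\Gamma_{uv}$ in total variation.

Number the sites, and fix $\sigma_{<i}$ and two values of $\sigma_i$. Couple the two conditional laws by revealing the other sites in a common uniformly random order, with a maximal coupling at each site. Given the order, the probability of a disagreement at $v$ is at most
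$$\sum_{u\text{ before }v}\Gamma_{uv}\,\mathbb P(\text{disagreement at }u).$$
Iterating gives a sum over increasing paths that start at $i$. A path with $n$ further sites is increasing with probability $1/n!$. So the disagreement probability at $v$ is at most $(e^\Gamma)_{iv}$.

The $i$-th Doob increment of $g$ thus has conditional range at most $(e^\Gamma b)_i$. Apply Hoeffding's lemma and $\|e^\Gamma\|_{\rm op}\le e^{2\Lambda^2}$. ∎

**Lemma 3 (Two scalar inequalities).** *For $u,v,w>0$, we have $v\le2\mathfrak d(w,v)+2w$. If $u\le ew$, then also $\mathfrak d(u,v)\le7\mathfrak d(u,w)+7\mathfrak d(w,v)$.*

*Proof.* The first claim follows from $\mathfrak d(w,v)=\mathfrak d(w,v/2)+v/2-w\log2$.

For the second, scale to $w=1$ and put $y=-\log v$. Then
$$\mathfrak d(u,v)=\mathfrak d(u,1)+\mathfrak d(1,v)+(u-1)y.$$
We have $\mathfrak d(u,1)\ge(u-1)^2/(2e)$ and $\mathfrak d(1,v)\ge\min\{y^2,|y|\}/3$. Bound $(u-1)y$ by $((u-1)^2+y^2)/2$ when $|y|\le1$, and by $2|y|$ otherwise. ∎

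**Lemma 4 (Isoperimetry of the masked set).** *Let $\delta=e^{-2}3^{-D}$. Let $M$ contain each site of the box independently with probability at least $1-\delta$. There is $C_2=C_2(D)$ such that the following holds with probability $1-o(1)$. For every $1\le r\le d^{3/4}$, every partition of $M$ into blocks of size at most $r$ cuts at least*
$$\Phi(r)=d\,r^{-1/D}/\log^{C_2}d$$
*edges.*

*Proof.* Call the $*$-components of $V\setminus M$ *holes*, and put $m=\lceil\log d\rceil$. Counting self-avoiding $*$-paths shows that all holes have $\ell_\infty$ diameter less than $m$, except with probability $d(3^D\delta)^m\le1/d$. Assume this event. We reroute each lattice edge around the holes.

For a hole $C$, let $\overline C$ be the complement of the infinite component of $\mathbb Z^D\setminus C$. It lies in the bounding box of $C$. Put $O=\mathbb Z^D\setminus\bigcup_C\overline C$, so that $O\cap V\subseteq M$.

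If $\overline C$ is maximal under inclusion, then $\partial C\subseteq O$. Indeed, $\partial C$ is connected and meets no hole. If it met some $\overline{C'}$, it would lie in a finite component of $\mathbb Z^D\setminus C'$. Every path from $\overline C$ to infinity passes through $\partial C$, so this would give $\overline C\subsetneq\overline{C'}$.

Let $\psi(z)$ be the first point of $O$ on the ray $z,z+e_1,z+2e_1,\dots$. If $z$ lies in a maximal $\overline C$, then $\psi(z)\in\partial C$. A neighbor $z'$ of such a site lies in $\overline C\cup\partial C$, so $\psi(z')\in\partial C$ too. If instead $z,z'\in O$, then $\psi$ fixes both. By Fact 3(a), for any neighbors $z,z'$ the sites $\psi(z),\psi(z')$ are joined by a path in $O$ within $\ell_\infty$ distance $m$ of $z$ or $z'$.

For $z,z'$ in the inner box $V'=\{m+1,\dots,L-m\}^D$, these paths lie in $M$. Pull the given partition back to $V'$ through $\psi$. The resulting classes have size at most $(m+1)r\le|V'|/2$. By Fact 3(b), they separate at least $\frac12|V'|((m+1)r)^{-1/D}$ neighboring pairs. The path of each such pair contains a cut edge, and each edge lies on $O(m^D)$ paths. ∎

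## B FULL PROOF OF THEOREM 1

### B.1 Control of the output law by squared collision probabilities

Divide $(0,1)$ into fixed intervals and give each a fixed partition of $V$. Sites $u\ne v$ collide if their labels fall in the same interval and its partition separates them. Let $c_{uv}$ be the probability of this event.

Let $\mathrm{Pa}(v)$ be the set of sites with smaller label than $v$ that do not collide with $v$. With exact conditionals, the output law is
$$\nu(\sigma)=\mathbb E_\omega\,\nu(\sigma\mid\omega),\qquad\nu(\sigma\mid\omega)=\prod_v\mu(\sigma_v\mid\sigma_{\mathrm{Pa}(v)}).$$

**Proposition 1 (Squared-collision bound).** *Assume (1). Put $\kappa_v=\sum_{u\ne v}\gamma_{uv}c_{uv}$ and $\varphi=\log(\nu/\mu)$. There is a constant $C_\Lambda$ such that, for every $\mathcal E\ge C_\Lambda\|\kappa\|_2^2$, we have $\mathrm{KL}(\mu\|\nu)\le\mathcal E$. If also $0<\mathcal E\le1/2$, then*
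$$\max\{\mu(\varphi<-1),\ \nu(\varphi>1)\}\le3e^{-1/(16\mathcal E)}.$$

*Proof.* We bound the oscillations of $\varphi$ and then apply Lemma 2.

*Step 1. Collisions remain rare given the output.* Change one label $\omega_z$. For $v\ne z$, the set $\mathrm{Pa}(v)$ can only gain or lose $z$. This changes $\log\mu(\sigma_v\mid\sigma_{\mathrm{Pa}(v)})$ by at most $\gamma_{zv}^2$. The term for $z$ itself changes by at most $\sum_u\gamma_{uz}^2$. So $\log\nu(\sigma\mid\omega)$ changes by at most $2\Lambda^2$.

Given $\sigma$ and all other labels, the pair $(\omega_u,\omega_v)$ therefore has density at most $e^{4\Lambda^2}$. Hence, for every $\sigma$,
$$\mathbb P(u,v\text{ collide}\mid\sigma)\le e^{4\Lambda^2}c_{uv}.\tag{2}$$

*Step 2. The effect of changing one token.* Factor $\mu(\sigma)$ in label order. For each $v$, add the earlier sites that collide with $v$ to $\mathrm{Pa}(v)$ one at a time. This gives $\nu(\sigma\mid\omega)=\mu(\sigma)e^{-\Psi(\sigma,\omega)}$ with
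$$\Psi(\sigma,\omega)=\sum_{\substack{u,v\text{ collide}\\ \omega_u<\omega_v}}\iota_{uv|R_{uv}}(\sigma),$$
where the sets $R_{uv}$ depend only on $\omega$.

We claim that $\operatorname{osc}_z\iota_{uv|R}\le4\Lambda\gamma_{uv}\gamma_{vz}$. The oscillation is always at most $2\gamma_{uv}^2$, which suffices for $z\in\{u,v\}$. It vanishes for $z\notin R\cup\{u,v\}$. For $z\in R$, put $R'=R\setminus\{z\}$. The chain rule gives
$$\iota_{uv|R}=\iota_{uv|R'}+\iota_{zv|R'\cup\{u\}}-\iota_{zv|R'}.$$
The first term does not depend on $\sigma_z$, so the oscillation is at most $4\gamma_{vz}^2$. The geometric mean of the two bounds proves the claim.

Let $\sigma,\sigma'$ differ only at $z$, and put $X=\Psi(\sigma,\omega)-\Psi(\sigma',\omega)$. The claim gives $|X|\le4\Lambda^3$. Together with (2), it also gives
$$\varphi(\sigma')-\varphi(\sigma)=\log\mathbb E[e^X\mid\sigma]\le e^{4\Lambda^3}\,\mathbb E\big[|X|\ \big|\ \sigma\big]\le C'_\Lambda(\gamma\kappa)_z.$$

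*Step 3. Concentration.* Since $\|\gamma\|_{\rm op}\le\Lambda$, Lemma 2 yields $\log\mathbb E_\mu e^{\lambda(\varphi-\mathbb E_\mu\varphi)}\le\lambda^2\mathcal E$. Using $\mathbb E_\mu e^\varphi=1$, we obtain
$$\mathrm{KL}(\mu\|\nu)=-\mathbb E_\mu\varphi=\log\mathbb E_\mu e^{\varphi-\mathbb E_\mu\varphi}\le\mathcal E.$$
For $\mathcal E\le1/2$, Chernoff's bound at deviation $1/2$ gives $\mu(\varphi<-1)\le e^{-1/(16\mathcal E)}$. Finally, take $\lambda=1/(2\mathcal E)\ge1$. Since $\mathbb E_\mu\varphi\le0$,
$$\nu(\varphi>1)\le e^{1-\lambda}\,\mathbb E_\mu e^{\lambda\varphi}\le e^{1-1/(4\mathcal E)}.\qquad∎$$

### B.2 Collision probabilities of the tilings

Define a *reference sampler* by running Algorithm 1 with exact conditionals and drawing the initial set as one exact block. Let $\nu_k$ be the law of its state $x_k$, and put $\nu=\nu_N$ and $\varphi_k=\log(\nu_k/q_{\tau_k})$.

The visible set has the same law under $\nu_k$ and $q_{\tau_k}$. Given this set, its labels are independent and uniform on $(0,a_k)$. Proposition 1 therefore applies to the corresponding marginal of $\mu$. Since $a_{j+1}-a_j\le ha_{j+1}$, the collision probabilities satisfy
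$$c_{uv}\le\sum_{j=0}^{k-1}h^2e^{-2h(k-1-j)}\,\mathbf 1\{\text{the tiling of stage }j\text{ separates }u,v\}.$$

In fixed mode, $c_{uv}\le2h$, and $c_{uv}=0$ within a tile. So $\kappa_v\lesssim he^{-ci}$ when $v$ is at distance $i$ from the other tiles. At most $2Dd/\ell$ sites are at each such distance. Hence $\|\kappa\|_2^2\lesssim dh^2/\ell$.

In shifted mode, $u$ and $v$ are separated for at most $\|u-v\|_1$ residues of $j$ modulo $\ell$. Each residue contributes at most $h^2/(1-e^{-2h\ell})\le2h/\ell$, because $h\ell\le1$. Hence $\kappa_v\lesssim h/\ell$ and $\|\kappa\|_2^2\lesssim dh^2/\ell^2$.

In both modes, $\|\kappa\|_2^2\lesssim d\ell^{-n}$. For large $C_1$, we may thus take $\mathcal E=\varepsilon/(80\log(d/\varepsilon))$. With $\zeta=3(\varepsilon/d)^5$, we obtain
$$\mathrm{KL}(\mu\|\nu)\le\varepsilon,\qquad\mu(\varphi_N<-1)\le\zeta,\qquad\nu_k(\varphi_k>1)\le\zeta\ \text{ for all }k.\tag{3}$$

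### B.3 Control of the score error

The *loss* of a reveal is the KL divergence from the true conditional to the predictor at the context used. Smoothing makes it at most $\log(S/\alpha)$. Let $g_k(x)$ be the expected total loss in stage $k$ of the reference sampler, given $x_k=x$.

Consider also the *ideal process*, which draws $\sigma\sim\mu$ independently of the labels and uncovers it, forming contexts by the same rule. Given $x_k$, each single block has the same law in the two processes. Loss is additive over blocks, so $\mathbb E_{q_{\tau_k}}g_k$ is the expected stage-$k$ loss of the ideal process.

In the ideal process, site $v$ is revealed at time $t=T+\log\omega_v$, which has density $a_ke^{t-t_k}$ on $[t_k,t_{k+1})$. Its context contains each other site of its tile with probability $a_ke^{t-t_k}$, and each remaining site with probability $a_k$. Relative to $q_{\tau_k}(\cdot\mid v\text{ masked})$, this context has density at most $e^{(t-t_k)(\ell^D-1)}$. This is the state-independent case of Anonymous (2026, Lemma 8).

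Let $\overline p$ be the normalized score. Since $h\ell^D=1$, the expected stage-$k$ loss of $\overline p$ is at most
$$eh\,\frac{a_k}{1-a_k}\,\mathbb E_{Z\sim q_{\tau_k}}\sum_{v\in M(Z)}\mathrm{KL}\big(\mu_v(\cdot\mid Z)\,\|\,\overline p_v(\cdot\mid Z)\big)\le eh\,\mathcal L_k.$$
The last step uses $a_k/(1-a_k)=(e^{\tau_k}-1)^{-1}$ and the identity
$$\sum_a\mathfrak d(\lambda p_a,\lambda'p'_a)=\mathfrak d(\lambda,\lambda')+\lambda\,\mathrm{KL}(p\|p').$$
Smoothing adds at most $-\log(1-\alpha)\le2\alpha$ to each loss. Therefore $\sum_k\mathbb E_{q_{\tau_k}}g_k\le e\varepsilon_{\rm score}+2\varepsilon$.

Initialization costs at most $da_0\log S\le\varepsilon\log S$. The chain rule, data processing and (3) now give
$$\begin{aligned}\mathrm{KL}(\nu\|p_{\rm alg})&\le\varepsilon\log S+\sum_k\mathbb E_{\nu_k}g_k\\&\le\varepsilon\log S+e\sum_k\mathbb E_{q_{\tau_k}}g_k+N\zeta d\log(S/\alpha)\ \lesssim\ \varepsilon_{\rm score}+\varepsilon,\end{aligned}\tag{4}$$
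where we used $N\lesssim d/\varepsilon$.

### B.4 Proof of Theorem 1

**Complexity.** The number of reveals in one tile and one stage is binomial with mean at most $h\ell^D=1$. Its exponential moment is at most $e^2$. The maximum over at most $d$ tiles therefore has expectation at most $2+\log d$. Hence $N+\mathbb EQ\le N(3+\log d)=\widetilde O(\ell^D)$.

**Correctness.** Write $p=p_{\rm alg}$ and $\mathrm{KL}(\mu\|p)=\sum_\sigma\mathfrak d(\mu(\sigma),p(\sigma))$. By Lemma 3, the configurations with $\varphi_N\ge-1$ contribute at most $7\,\mathrm{KL}(\mu\|\nu)+7\,\mathrm{KL}(\nu\|p)$.

At every other configuration, $\nu\le\mu$ and $p\ge(\alpha/S)^d$. Lemma 3 then gives
$$\mathfrak d(\mu,p)\le p+\mu\,d\log(S/\alpha)\le2\mathfrak d(\nu,p)+\mu\,\big(2+d\log(S/\alpha)\big).$$
These configurations have $\mu$-mass at most $\zeta$. Summing and applying (3) and (4) proves the theorem. ∎

Smoothing was needed only to keep predicted probabilities at least $\alpha/S$. It can be omitted if the predictor already has this property.

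## C PROOF OF THEOREM 2

From now on, $\mu=\mu_{G,\beta}$ and scores are exact. At zero field, uniform spins are the exact single-site marginals. We therefore treat initialization as stage $-1$, with singleton blocks and the all-masked state $x_{-1}$. Sums over stages include it.

Let $\mathcal F_k$ be the history up to and including the choice of $a_{k+1}$ and $\mathcal P_k$. The *length* of stage $k$ is $\pi_k=a_{k+1}-a_k$. Given $\mathcal F_k$, the set $A_k$ contains each site of $M_k$ independently with probability $p_k=\pi_k/(1-a_k)\ge\pi_k$. Stages with $a_k=1$ are empty and are ignored. Let $F_k$ be the set of edges cut by $\mathcal P_k$, and let $r_k$ be its largest block size.

### C.1 Drift and variance of the posterior energy

Call $w:V\to(0,\infty)$ *admissible* if $w_u\le2w_v$ for all neighbors $u\sim v$. Put $w_{uv}=w_u+w_v$ and $w(F)=\sum_{e\in F}w_e$, and let $\|w\|_2^2=\sum_vw_v^2$. Define
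$$f(\sigma)=\sum_{uv\in E}w_{uv}\sigma_u\sigma_v,\qquad H(x)=\mathbb E_\mu[f\mid x].$$
Constants in this subsection depend only on $\Delta$.

**Lemma 5 (One stage).** *There is $\beta_0(\Delta)\in(0,1/(4\Delta)]$ such that, for $0<\beta\le\beta_0$ and every admissible $w$,*
$$\mathbb E[H(x_{k+1})\mid\mathcal F_k]\le H(x_k)-\tfrac\beta2\,p_k^2\,w(F_k),\qquad\operatorname{Var}(H(x_{k+1})\mid\mathcal F_k)\le Cp_k\sum_{v\in M_k}w_v^2.$$

*Proof.* Condition on $\mathcal F_k$ and drop the index $k$. For $y\succeq x$ and $v\in M(y)$, put
$$m_v(y)=\mathbb E_\mu[\sigma_v\mid y],\qquad\partial_vH(y)=\tfrac12\big(H(y\odot_v(+1))-H(y\odot_v(-1))\big).$$

*Step 1. Two expansions.* We have $m_v(y)=\mathbb E_\mu[\tanh(\beta\sum_{z\sim v}\sigma_z)\mid y]$. This gives $|m_v(y)|\le\beta\Delta$. Applying that bound to the masked neighbors of $v$ gives
$$m_v(y)=\beta\sum_{z\sim v,\ z\notin M(y)}y_z+O(\beta^2).$$
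Put $\mathsf R=\beta^2\mathsf A_M+\sum_{n\ge2}(\beta\mathsf A_M)^n$. For distinct $u,v\in M(y)$ and $a=\pm1$,
$$m_v(y\odot_ua)-m_v(y)=\beta a\,\mathbf 1\{u\sim v\}+O(\mathsf R(u,v)).\tag{5}$$
For neighbors this follows from the preceding display, and otherwise from Fact 2.

The second expansion is
$$\partial_vH(y)=\sum_{z\sim v,\ z\notin M(y)}w_{vz}y_z+O(\beta w_v).\tag{6}$$
To prove it, write $f=\sigma_v\sum_{z\sim v}w_{vz}\sigma_z+f'$. Each masked neighbor of $v$ has conditional mean $O(\beta)$, so the first part gives the right-hand side of (6). The function $f'$ does not depend on $\sigma_v$, and $\operatorname{osc}_zf'\le6\Delta w_z$. Admissibility gives
$$\sum_{z\ne v}W_M(v,z)w_z\le w_v\sum_{n\ge1}(2\beta\Delta)^n=O(\beta w_v).\tag{7}$$
By Fact 2, $f'$ contributes $O(\beta w_v)$. This proves (6), and in particular $|\partial_vH|\le Cw_v$.

*Step 2. Drift given the revealed set.* Given $A$, the blocks are independent, and the spins of $A\cap B$ have law $\mu(\sigma_{A\cap B}\mid x)$. This law does not depend on the reveal order, so we may expose $A$ in a fixed order.

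For $v\in A$, let $x^v$ be $x$ extended by all earlier spins of $A$. Let $y^v$ be $x$ extended only by the earlier spins in the block of $v$. Let $R_v$ be the set of earlier sites of $A$ in other blocks.

Exposing $\sigma_v$ changes $H$ by $(\sigma_v-m_v(x^v))\,\partial_vH(x^v)$, while the sampler gives $\sigma_v$ conditional mean $m_v(y^v)$. The expected decrease is therefore $\mathbb E[(m_v(x^v)-m_v(y^v))\,\partial_vH(x^v)\mid A]$. Adding the sites of $R_v$ one at a time and using (5), this equals
$$\beta\sum_{u\in R_v,\ u\sim v}\mathbb E[\sigma_u\,\partial_vH(x^v)\mid A]+O\Big(w_v\sum_{u\in R_v}\mathsf R(u,v)\Big).$$
Let $z\ne u$ be visible in $x^v$. The later of $u$ and $z$ is exposed in this stage and has conditional mean $O(\beta)$. Thus $\mathbb E[\sigma_u\sigma_z\mid A]=O(\beta)$. By (6),
$$\mathbb E[\sigma_u\,\partial_vH(x^v)\mid A]=w_{uv}+O(\beta w_v).$$

*Step 3. Averaging over the revealed set.* Each pair of masked sites lies in $A$ with probability $p^2$. The total expected decrease is
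$$\beta p^2w(F)+O\Big(p^2\sum_{u,v\text{ in different blocks}}w_v\,\mathsf R(u,v)\Big).$$
A walk of length $n$ in $G[M]$ that ends at $v$ and starts in another block uses some edge $e\in F$, and then $w_v\le2^nw_e$. At most $2n\Delta^{n-1}$ walks of length $n$ use a given edge. The last sum is therefore at most
$$w(F)\Big(\beta^2+\sum_{n\ge2}2n\Delta^{n-1}(2\beta)^n\Big)=O(\beta^2w(F)).$$
Taking $\beta_0$ small proves the drift bound.

*Step 4. Variance.* Draw $\widetilde\sigma\sim\bigotimes_B\mu(\sigma_B\mid x)$ independently of $A$. The next state has the law of $x$ extended by $\widetilde\sigma_A$.

Given $A$, the value of $H$ has oscillation at most $Cw_v$ in $\widetilde\sigma_v$. Fact 2, applied inside the block of $u$, and (7) bound the Doob increment at $u\in A$ by $Cw_u$. The conditional variance is thus at most $C\sum_{u\in A}w_u^2$, whose mean is $Cp\sum_{u\in M}w_u^2$.

Adding one site $v$ to $A$ changes $H$ by at most $Cw_v$ for every $\widetilde\sigma$. By the Efron–Stein inequality, the conditional mean given $A$ has variance at most $Cp\sum_{v\in M}w_v^2$. Add the two bounds. ∎

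**Proposition 2 (Energy test).** *For a deterministic admissible $w$, put $Z_w=\sum_k\pi_k^2\,w(F_k)$. For every $\lambda>0$,*
$$\mathrm{TV}(\mu,p_{\rm alg})\ge\mathbb P(Z_w\ge\lambda\|w\|_2)-C/(\beta\lambda)^2.$$

*Proof.* By Lemma 5, $f(x_N)-\mathbb E_\mu f\le X-\beta Z_w/2$, where $X$ is a sum of martingale differences. Each site is revealed once, so
$$\mathbb EX^2\le C\,\mathbb E\sum_k\sum_{v\in A_k}w_v^2=C\|w\|_2^2.$$
The variance bound for one block revealed in one stage also gives $\operatorname{Var}_\mu f\le C\|w\|_2^2$. Apply Chebyshev's inequality under both laws to the event $\{f\le\mathbb E_\mu f-\beta\lambda\|w\|_2/4\}$. ∎

### C.2 Consequences of small depth

Fix $\delta\in(0,1/4]$. Call stage $k$ *early* if $a_k\le\delta$. Early stages have total length at least $\delta$. Each of them has $M_k\supseteq M^\circ:=\{v:\omega_v>\delta\}$.

**Lemma 6 (Depth budget).** *Let $K=o(d)$ satisfy $K/(1+\mathbb EQ)\to\infty$. With probability $1-o(1)$, both of the following hold.*

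*(a) $\sum_k\pi_kr_k\le K$.*

*(b) Every set $\mathcal J$ of early stages with total length at least $\delta/2$ satisfies $\sum_{k\in\mathcal J}\pi_k^2\ge\delta^2/(16K)$.*

*Proof.* Given $\mathcal F_k$, the mean of $\max_B|A_k\cap B|$ is at least $\pi_kr_k$. It is also at least $\mathbb P(A_k\ne\varnothing\mid\mathcal F_k)\ge\frac12\min\{1,\pi_k|M_k|\}$. By Markov's inequality, with probability $1-o(1)$ we have (a) and
$$\sum_k\min\{1,\pi_k|M_k|\}\le K.$$
Also $|M^\circ|\ge d/2$ with probability $1-o(1)$.

On these events, the early stages with $\pi_k|M_k|<1$ have total length at most $2K/d\le\delta/4$. At most $K$ stages of $\mathcal J$ remain, and their total length is at least $\delta/4$. Cauchy–Schwarz gives (b). ∎

### C.3 Proof of Theorem 2

Take $\delta$ from Lemma 4, and put $K=(1+\mathbb EQ)\log d$ and $r=2K/\delta$. Work on the events of Lemma 6 and of Lemma 4 applied to $M^\circ$.

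By Lemma 6(a), the early stages with $r_k\le r$ have total length at least $\delta/2$. Each of them cuts at least $\Phi(r)$ edges inside $M^\circ$. For $w\equiv1$, Lemma 6(b) gives
$$\frac{Z_w}{\|w\|_2}\gtrsim\frac{\Phi(r)}{K\sqrt d}\gtrsim\frac{\sqrt d}{K^{1+1/D}\log^{C_2}d}.$$
If the constant $C$ in the theorem is large enough, the right-hand side tends to infinity. Proposition 2 completes the proof. ∎

## D PROOF OF THEOREM 3

For $b\le1/2$, let $\lambda_b$ be the law of a state whose sites are independently $+1$, $-1$ and masked, with probabilities $b$, $b$ and $1-2b$. We first compare the states of the sampler with these product laws.

**Lemma 7 (Comparison with product states).** *Consider a monotone sampler with exact scores and $\beta\le\beta_0$.*

*(a) If $a_j\le\varrho\le1/2$, then $x_j$ can be coupled with $Y\sim\lambda_\varrho$ so that $x_j\preceq Y$.*

*(b) If $4b\le\delta$, then the run can be coupled with $Y\sim\lambda_b$ so that $Y\preceq x_k$ whenever $a_k\ge4b$. Given $Y$, the labels are independent, and each site of $M(Y)$ has label above $\delta$ with probability at least $1-\delta$.*

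*Proof.* (a) Make each site a candidate independently with probability $2a_j$. Give each candidate a uniform label in $(0,a_j)$ and a fair sign. Process the candidates in label order. Accept a candidate with the probability that the sampler assigns to its sign, in the context formed from previously accepted sites.

Given the candidates, their labels and all earlier outcomes, acceptance has probability exactly $1/2$. An accepted sign has the sampler's conditional law. Thus sites are accepted independently with probability $a_j$, their labels are uniform, and the accepted state has the law of $x_j$. The state of all candidates has law $\lambda_{a_j}$ and extends it. Adding further independent sites gives $\lambda_\varrho$.

(b) Every conditional spin probability lies in $[1/4,3/4]$. Each conditional law is therefore an equal mixture of a fair sign and another law. Before the run, give every site an independent fair flag and fair sign. When a site is revealed, use its sign if it is flagged, and use the other law otherwise.

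Let $Y$ consist of the signs of flagged sites with $\omega_v\le4b$. Then $Y\sim\lambda_b$, and $Y\preceq x_k$ whenever $a_k\ge4b$. The construction of $Y$ is independent across sites, and $\mathbb P(\omega_v>\delta\mid v\in M(Y))=(1-\delta)/(1-2b)$. ∎

*Proof of Theorem 3.* We may assume $\eta<1/4$. Fix $\xi\in(0,1)$ and an integer $s\ge8$ with $s\xi/2>4/\eta+2$. Take $\delta$ from Lemma 4, and set
$$b=\frac{\delta}{2s},\qquad\varrho=b^s,\qquad K=(1+\mathbb EQ)\log d,\qquad r=\frac{4K}{\varrho}.$$
The quantities $s,b,\varrho$ do not depend on $d$. For large $d$, the depth assumption gives
$$r\le\sqrt d,\qquad\Phi(r)\ge d^{2/3},\qquad\Phi(r)/K^2\ge d^{\eta}.\tag{8}$$
We show that $\mathrm{TV}(\mu,p_{\rm alg})\ge1-\xi-o(1)$.

*Step 1. Blocks are small at an early time.* Suppose some early stage has $\pi_k\ge\varrho/4$. By Lemma 6(a), $r_k\le r$ with probability $1-o(1)$. For $w\equiv1$, Lemma 4 then gives $Z_w\ge(\varrho/4)^2\Phi(r)\gg\sqrt d$, and Proposition 2 finishes the proof.

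Assume from now on that every early stage, including initialization, has length less than $\varrho/4$. Let $j$ be the first index with $a_j\ge\varrho/2$. Then $a_j\le\varrho$ and $a_j-a_0\ge\varrho/4$. Monotonicity gives $r_0\ge\dots\ge r_j$. Lemma 6(a) therefore yields $r_j\le r$ with probability $1-o(1)$.

Extending a state can only refine its partition. By Lemma 7(a),
$$\mathbb P_{Y\sim\lambda_\varrho}\big(\text{all blocks of }\mathcal P(j,Y)\text{ have size at most }r\big)=1-o(1).\tag{9}$$

*Step 2. Independent states share many cut edges.* Let $F(y)$ be the set of edges cut by $\mathcal P(j,y)$. Draw $Y^1,\dots,Y^s$ independently from $\lambda_b$. Let $Y^\wedge$ show a spin exactly where all $s$ states show that same spin. Then $Y^\wedge\sim\lambda_\varrho$, and $Y^\wedge\preceq Y^i$ for every $i$. Intersecting independent copies in this way is a standard device for increasing events (Grimmett, 1999, Theorem 2.38).

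Each site belongs to $M^*=\bigcap_iM(Y^i)$ independently with probability $(1-2b)^s\ge1-\delta$. By (9) and Lemma 4, with probability $1-o(1)$ the partition $\mathcal P(j,Y^\wedge)$ cuts at least $\Phi(r)$ edges inside $M^*$. By monotonicity, every $\mathcal P(j,Y^i)$ cuts these edges too. Hence
$$\mathbb P\big(|F(Y^1)\cap\dots\cap F(Y^s)|\ge\Phi(r)\big)=1-o(1).\tag{10}$$

*Step 3. A deterministic test set.* We claim that, for large $d$, there is a deterministic $I\subseteq E$ with
$$|I|\ge\Phi(r),\qquad\mathbb P_{Y\sim\lambda_b}\big(|I\cap F(Y)|\ge d^{-\eta/4}|I|\big)\ge1-\xi.\tag{11}$$
The argument is in the spirit of dependent random choice (Fox & Sudakov, 2011).

Put $I_0=E$ and $I_i=I_{i-1}\cap F(Y^i)$. Call step $i$ a *drop* if $|I_{i-1}|\ge\Phi(r)$ and $|I_i|<d^{-\eta/4}|I_{i-1}|$. Since $|E|\le Dd$, there are at most $4/\eta+2$ drops.

Suppose no set satisfies (11). By (10), $|I_{i-1}|\ge\Phi(r)$ with probability at least $1/2$. As $Y^i$ is independent of $I_{i-1}$, each step is then a drop with probability at least $\xi/2$. The expected number of drops is at least $s\xi/2>4/\eta+2$, a contradiction.

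*Step 4. The sampler keeps cutting the test set.* Couple the run with $Y\sim\lambda_b$ as in Lemma 7(b). Let $I'$ be the set of edges in $I\cap F(Y)$ whose two labels exceed $\delta$. Given $Y$, each edge of $I\cap F(Y)$ lies in $I'$ with probability at least $1/2$. These events are independent for disjoint edges. By (8), (11) and Chebyshev's inequality,
$$|I'|\ge\tfrac14d^{-\eta/4}|I|\quad\text{with probability at least }1-\xi-o(1).$$

Let $\mathcal J=\{k:4b\le a_k\le\delta\}$. Its first stage starts before $4b+\varrho/4\le\delta/2$, so its total length is at least $\delta/2$. For $k\in\mathcal J$, we have $k\ge j$ and $Y\preceq x_k$, and both endpoints of every edge in $I'$ are masked. Monotonicity gives $I'\subseteq F_k$.

Let $w_v=2^{-\operatorname{dist}(v,V(I))}$, where $V(I)$ is the set of endpoints of $I$. These weights are deterministic and admissible. They satisfy $w_e=2$ on $I$ and $\|w\|_2^2\lesssim_D|I|$. By Lemma 6(b) and (8), with probability at least $1-\xi-o(1)$,
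$$\frac{Z_w}{\|w\|_2}\gtrsim\frac{d^{-\eta/4}\sqrt{|I|}}{K}\ge\frac{d^{-\eta/4}\sqrt{\Phi(r)}}{K}\ge d^{\eta/4}.$$
Proposition 2 gives $\mathrm{TV}(\mu,p_{\rm alg})\ge1-\xi-o(1)$. Since $\xi$ was arbitrary, the theorem follows. ∎

## E PROOFS OF THE COROLLARIES

By Pinsker's inequality, KL error at most $1/2$ implies total variation error at most $1/2$.

*Proof of Corollary 1.* Theorems 2 and 3 give the lower bounds. Since $\beta\Delta\le1/4$, the model is subcritical, so Lemma 1 applies. Theorem 1, with $\varepsilon$ reduced by a constant factor, gives the upper bounds. The exact conditional probabilities are at least $1/4\ge\alpha/2$, so smoothing may be omitted. ∎

*Proof of Corollary 2.* Take $\delta=\min\{1/4,\vartheta/(8\Delta)\}$. With probability $1-o(1)$, we have $|V\setminus M^\circ|\le2\delta d$. Consider any partition of $M^\circ$ into blocks of size at most $d/2$. The boundary sizes of its blocks sum to at least $\vartheta d/2$, and at most $\vartheta d/4$ edges leave $M^\circ$. So it cuts at least $\vartheta d/8$ edges.

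If $\mathbb EQ=o(\sqrt d)$, choose $K=o(\sqrt d)$ as in Lemma 6. For $w\equiv1$, the argument of Appendix C.3 gives $Z_w/\|w\|_2\gtrsim\sqrt d/K\to\infty$ with probability $1-o(1)$. Hence the total variation error tends to one.

For the upper bound, repeat the proof of Lemma 1 with Fact 2 in place of Fact 1. It gives $|\iota_{uv|R}|\lesssim(\beta\Delta)^{\operatorname{dist}(u,v)}$. We take $\beta_0\le1/(4\Delta^3)$, as we may in Lemma 5, so that (1) holds with constant $\Lambda$.

Use singleton blocks and thresholds $a_k=(k+1)/(N+1)$. Initialization is then one of $N+1$ equal stages, and $c_{uv}=1/(N+1)$. Proposition 1 gives $\mathrm{KL}(\mu\|p_{\rm alg})\lesssim d/N^2$. Since $Q\le N$, depth $O(\sqrt{d/\varepsilon})$ suffices. ∎
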